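# An elementary proof of the Brändén–Jonasson theorem on disjoint samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brändén & Jonasson (2012) proved that if two independent strongly Rayleigh samples from a finite population are disjoint with positive probability, then their union, conditioned on disjointness, is strongly Rayleigh. We prove this directly from the real inequalities that define the property. The proof is an induction on the number of units that can occur in both samples. The inequalities involving such a unit are sums of inequalities already established, and a comparison of signs gives the remaining ones. The argument uses no complex numbers, no theorem on the location of zeros and no quoted result.

*AMS Subject classification:* 60E15, 62D05

*Key words and phrases:* generating polynomial, Rayleigh difference, strong Rayleigh property, unequal probability sampling

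*Short title:* Disjoint strongly Rayleigh samples

## 1 Introduction

A common way to select $n$ distinct units from a population $[N]=\{1,\dots,N\}$ is to make independent draws, and to start over if some unit turns up twice. Conditional Poisson sampling and Sampford sampling are of this kind, and the law of a Pareto sample can be produced in the same way. To control the error of an estimator, one would like the inclusion indicators of the units to be negatively dependent. This is clear for a single draw, but it is not clear that it survives the rejection step.

Brändén & Jonasson (2012) settled the question with a closure theorem: the strong Rayleigh property passes from two independent samples to their union, conditioned on their being disjoint. Both the hypothesis and the conclusion of this theorem are families of real polynomial inequalities. Their proof translates these into statements about complex zeros, works with the zeros, and translates back.

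The purpose of this note is to show that the translation can be dispensed with. Although the inequalities are quadratic in the generating polynomial, those that involve a given unit become linear once we fix the terms in which that unit is absent. They can therefore be added, and they turn out to control the others. Section 2 gives the complete proof, and Section 3 recalls the consequences for the three designs above.

## 2 Rayleigh differences and generating polynomials

The generating polynomial of a family $X=(X_1,\dots,X_N)$ of 0-1 random variables is $\mathbb{E}[z_1^{X_1}\cdots z_N^{X_N}]$. It is *multi-affine*, i.e. of degree at most one in each variable. All polynomials below have real coefficients, and indices on a polynomial denote partial derivatives, so that $P_i=\partial P/\partial z_i$. For $i\neq j$, the *Rayleigh difference* of $P$ is

$$\Delta_{ij}P:=P_iP_j-PP_{ij}=-P^2\,\frac{\partial}{\partial z_j}\Big(\frac{P_i}{P}\Big),\tag{1}$$

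the last expression being valid where $P\neq0$.

**Definition 1** *A multi-affine polynomial $P$ is strongly Rayleigh (SR) if $\Delta_{ij}P\geq0$ on all of $\mathbb{R}^N$ whenever $i\neq j$. A family of 0-1 random variables is SR if its generating polynomial is.*

This is the definition used by Brändén & Jonasson (2012). By a theorem of Brändén (2007), a nonzero multi-affine polynomial is SR exactly when it is *stable*, meaning that it has no zero with all coordinates in the open upper half-plane. Wagner (2011), Sections 2 and 3.1, derives this equivalence from Hurwitz's theorem and the multivariate Hermite–Biehler and Hermite–Kakeya–Obreschkoff theorems.

Brändén and Jonasson use the equivalence in both directions. In between they apply the result of Choe *et al.* (2004) that the multi-affine part of a stable polynomial is stable or zero, which they reprove by inversion and the Gauss–Lucas theorem. The shortest version of this middle step that we know of comes from Ravichandran (2017), Definition 10 and Lemma 11. After all sets are replaced by their complements, the step amounts to applying $\partial^N/\partial z_1\cdots\partial z_N$ to a product and rescaling. That version also needs Gauss–Lucas and the equivalence. We will use neither.

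It is immediate from Definition 1 that SR is preserved by multiplication by a constant, by real translations of the variables, by setting a variable to $0$ and by coefficientwise limits. The product of two SR polynomials with no variable in common is SR, since $\Delta_{ij}(FG)=G^2\Delta_{ij}F+F^2\Delta_{ij}G$. Finally, if $A$ and $B$ do not involve $z_1$, then

$$\Delta_{1j}(A+z_1B)=BA_j-AB_j.\tag{2}$$

The right-hand side is linear in $B$ and free of $z_1$. Likewise, $\Delta_{ij}P$ is free of $z_i$ and $z_j$ for any multi-affine $P$.

**Proposition 1** *Let $P=A+z_1B$, where $A$ and $B$ are multi-affine in $z_2,\dots,z_N$, and $A$ is SR and not identically zero. If $\Delta_{1j}P\geq0$ on $\mathbb{R}^N$ for all $j\geq2$, then $P$ is SR.*

*Proof.* Fix distinct $i,j\geq2$. By continuity, it is enough to show that $\Delta_{ij}P\geq0$ on a dense subset of $\mathbb{R}^N$.

If $\Delta_{1i}P\equiv0$, then $BA_i=AB_i$ by (2). Hence $P_i/P=A_i/A$ on the dense open set where $AP\neq0$, and there (1) gives $\Delta_{ij}P=(P/A)^2\Delta_{ij}A\geq0$.

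If $\Delta_{1i}P\not\equiv0$, then also $P_i\not\equiv0$, so the points with $\Delta_{1i}P>0$ and $P_i\neq0$ are dense. Take such a point. Since $P$ is affine in $z_i$ with nonzero slope, we can move $z_i$ until $P=0$. This changes neither $\Delta_{1i}P$ nor $\Delta_{ij}P$. At the new point,

$$P_1P_i=\Delta_{1i}P>0\qquad\text{and}\qquad P_1P_j=\Delta_{1j}P\geq0,$$

and therefore $\Delta_{ij}P=P_iP_j\geq0$. □

We can now prove the closure theorem.

**Theorem 1 (Brändén & Jonasson (2012))** *Suppose that $X$ and $Y$ are independent SR random vectors in $\{0,1\}^N$, and that the event $D=\{\sum_iX_iY_i=0\}$ has positive probability. Then $X+Y$, conditioned on $D$, is SR.*

*Proof.* For multi-affine $F$ and $G$, let $F*G$ be the product $FG$ with all monomials divisible by some $z_k^2$ deleted. We claim that $F*G$ is SR whenever $F$ and $G$ are SR and have nonzero constant terms.

Use induction on the number of variables that occur in both $F$ and $G$. If there are none, then $F*G=FG$ is SR. Otherwise, say that $z_1$ occurs in both, and write $F=F^0+z_1F_1$ and $G=G^0+z_1G_1$. With $A=F^0*G^0$, $B=F_1*G^0$ and $C=F^0*G_1$, we have

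$$F*G^0=A+z_1B,\qquad F^0*G=A+z_1C,\qquad F*G=A+z_1(B+C).$$

The polynomials $F^0$ and $G^0$ are SR, have nonzero constant terms and do not involve $z_1$. By the induction hypothesis, $A$, $F*G^0$ and $F^0*G$ are thus SR. Now (2) gives, for all $j\geq2$,

$$\Delta_{1j}(F*G)=\Delta_{1j}(F*G^0)+\Delta_{1j}(F^0*G)\geq0.$$

As $A(0)=F(0)G(0)\neq0$, Proposition 1 proves the claim.

Now let $F$ and $G$ be the generating polynomials of $X$ and $Y$. For $\varepsilon>0$ and $\mathbf 1=(1,\dots,1)$, the translates $F(z+\varepsilon\mathbf 1)$ and $G(z+\varepsilon\mathbf 1)$ are SR and have positive constant terms. Applying the claim to them and letting $\varepsilon\to0$ shows that $F*G$ is SR. By independence, $(F*G)/\mathbb{P}(D)$ is the generating polynomial of $X+Y$ given $D$. □

**Remark.** Proposition 1 has close relatives in the literature.

Wagner & Wei (2009), Theorem 3, also deduce Rayleigh inequalities from one another by real algebra, using a symmetry of their discriminants. Their criterion assumes, among other things, that $B$ is SR. The induction above needs a condition on $B$ that is preserved under addition.

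The expressions in (2) are Wronskians, whose role in stability is due to Borcea and Brändén; see Wagner (2011), Corollary 2.10. Kummer *et al.* (2015), Theorem 2.1 and Corollary 2.7, show that the interlacers of a square-free hyperbolic polynomial form a convex cone defined by a Wronskian inequality. Their proof also compares signs of derivatives on the real zero set. Proposition 1 is a multi-affine counterpart of that description. What we add is its direct proof from Definition 1, and the induction that turns it into Theorem 1.

**Remark.** Some authors take stability as the definition of SR. The same induction proves Theorem 1 in that form too, again without the equivalence or Gauss–Lucas. One then needs the consequence of Hurwitz's theorem that a coefficientwise limit of stable multi-affine polynomials is stable or zero. It shows that $F^0$ and $G^0$ are stable, and it justifies letting $\varepsilon\to0$.

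In place of Proposition 1, suppose that $A$, $A+z_1B$ and $A+z_1C$ are stable, and fix $z_2,\dots,z_N$ in the upper half-plane. Since $z_1\mapsto-1/z_1$ maps that half-plane onto itself, $\Im(B/A)\leq0$ and $\Im(C/A)\leq0$. Hence $\Im((B+C)/A)\leq0$, so $A+z_1(B+C)\neq0$ when $\Im z_1>0$. Adding imaginary parts in this way is a standard device; see Wagner (2011), Proposition 2.7 and Lemma 3.2.

## 3 Applications to sampling

The applications below are due to Brändén & Jonasson (2012). We include them to show that these too now follow from Definition 1 alone.

Throw $n$ balls independently into $N$ bins, with ball $k$ landing in bin $j$ with probability $\theta_{kj}$. Assume that with positive probability the balls occupy $n$ different bins. The set of occupied bins, conditioned on this event, is called a *conditional balls-and-bins* (CBAB) sample.

**Theorem 2 (Brändén & Jonasson (2012))** *The inclusion indicators of a CBAB sample form an SR family.*

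*Proof.* Ball $k$ alone has generating polynomial $L=\sum_j\theta_{kj}z_j$, and $\Delta_{ij}L=\theta_{ki}\theta_{kj}\geq0$. Add the balls one at a time, applying Theorem 1 at each step. □

In particular, let $\gamma_j$ and $w_j$, $j\in[N]$, be positive numbers. Give the first ball probabilities proportional to $\gamma_jw_j$, and the other balls probabilities proportional to $w_j$. Summing over the position of the first ball, we see that an $n$-set $S$ is selected with probability proportional to

$$\Big(\sum_{i\in S}\gamma_i\Big)\prod_{j\in S}w_j.\tag{3}$$

Every design of the form (3) is therefore SR. This covers the following three.

- **Conditional Poisson sampling.** Independent indicators with means $p_j\in(0,1)$ are conditioned to have sum $n$. Here $w_j=p_j/(1-p_j)$ and $\gamma_j=1$.

- **Sampford sampling.** For inclusion probabilities $\pi_j\in(0,1)$ with sum $n$, the design of Sampford (1967) is (3) with $w_j=\pi_j/(1-\pi_j)$ and $\gamma_j=1-\pi_j$.

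- **Pareto sampling.** In the design of Rosén (1997), one takes independent variables $W_j$ with $\mathbb{P}(W_j\leq x)=\tau_jx/(1+\tau_jx)$ for $x\geq0$, where $\tau_j>0$, and selects the indices of the $n$ smallest. Splitting according to the index and value of the largest selected variable gives (3) with $w_j=\tau_j$ and
$$\gamma_i=\int_0^\infty\frac{x^{n-1}}{(1+\tau_ix)\prod_{k=1}^N(1+\tau_kx)}\,dx.$$

Borcea *et al.* (2009) proved that SR families are negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance. This further step does use the theory of stable polynomials, and we do not reprove it. Together with Theorem 2, it gives negative association for all three designs.
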